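# Cost-Exact Approximation of Multiobjective Matroid Problems with a Label Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum cost / minimum label problem asks for bases of a matroid, such as spanning trees, that are cheap and use few distinct labels. It contains set cover. Unless P = NP, the label objective therefore cannot be approximated within $\ln\Delta-O(\ln\ln\Delta)$, where $\Delta$ is the largest rank of a label class. We show that the threshold remains $\ln\Delta\pm O(\ln\ln\Delta)$ when no loss in cost is allowed. Given an independence oracle, arbitrary integer costs and positive integer label weights, we compute in deterministic polynomial time a set of bases that matches every basis at no greater cost and within a factor $\ln\Delta+\ln(1+\ln\Delta)+6$ in label weight. For fixed $\varepsilon>0$, the factor $(1+\varepsilon)\ln\Delta+O(1)$ is attainable even if a fixed number of binary objectives must also be matched exactly, and a fixed number of further non-negative linear objectives within $1+\varepsilon$.

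For non-metric $k$-median with $r$ clients, we reach the optimal cost with $k\ln(r/k)+O(k)$ facilities. This halves the leading term of the best previous bound known to us. With hard capacities and unit demands, $k\ln(r/k)+k\ln(1+\ln(r/k))+6k$ facilities suffice.

## 1. Introduction

A single linear objective is minimized over the bases of a matroid by the greedy algorithm. With two objectives, it is NP-hard to decide whether given bounds can be met. Research has therefore concentrated on approximation [9, 13, 20], on supported solutions [2], and on objectives of a special form.

Several of these special forms arise from coloring the ground set. Gabow and Tarjan [11] find a cheapest basis with a prescribed number of red elements, and Brezovec et al. [3] treat more colors. Gorski, Klamroth and Sudhoff [12] regard the number of red elements as a second, binary objective. They prove that all non-dominated points are supported and generate them by swaps. Fukuda et al. [10] extend this setting to M-convex costs.

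The authors of [12] contrast their problem with the *minimum cost / minimum label* problem of Clímaco et al. [7]. There the second objective counts the *distinct* labels in a solution, for example the providers whose links a network uses. This objective alone is NP-hard [5], and greedy algorithms approximate it within a logarithmic factor [14, 16, 23]. The version with a bound on the cost has mainly been attacked by heuristics [19]. Wolsey's theorem on submodular cover [23] applies to it, but the resulting factor grows with the logarithm of the largest cost. For spanning trees, we know of no earlier logarithmic guarantee that is independent of the costs and respects the cost bound.

More is known for partition matroids of rank one in each part. The problem is then non-metric $k$-median, with facilities as labels and $r$ clients. Lin and Vitter [17] and Young [24] open $O_\varepsilon(k\log r)$ facilities and lose a factor $1+\varepsilon$ in cost. Young [25] recently removed the loss in cost, using fewer than $(1+2\ln(r/k))k$ facilities. The leading term is twice that of set cover.

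This raises the question whether each exactly matched objective has to be paid for in the leading term of the label guarantee.

**Contribution.** We show that it does not, on any matroid, for one general objective and a fixed number of binary objectives. Let $\Delta$ be the largest rank of a label class.

- Theorem 4.3 approximates the whole non-dominated set of the biobjective problem. There is no loss in cost, and the label factor is $\ln\Delta+\ln(1+\ln\Delta)+6$. Labels may be weighted and costs may be valuated (M-convex). Unless P = NP, the factor is optimal up to an additive $O(\ln\ln\Delta)$.
- Theorem 5.4 treats any fixed number of linear constraints. For fixed $\varepsilon>0$, it finds a convex combination of bases that satisfies all of them, and whose support has label factor $(1+\varepsilon)\ln\Delta+O(1)$.
- Theorem 5.5 rounds this point to a basis. One general linear objective and a fixed number of binary objectives suffer no loss. A fixed number of further non-negative linear objectives lose a factor $1+\varepsilon$.
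- Section 6 removes the factor 2 from the leading term of Young's bound and extends the result to facility weights and hard capacities.

Our starting point is the binary problem of [12]. Given a set of purchased labels, color their elements green and all others red. We measure progress by the number of red elements still needed to meet the cost bound. This quantity is a maximum of Lagrangian functions. Each is supermodular in the label set, and the family is concave in the multiplier. For one constraint, concavity reduces the family to logarithmically many members. For several constraints, we handle constantly many members at a time. Each round then lowers either the maximum or the volume of the set of relevant multipliers.

For $k$-median, a Lagrangian function amounts to a capped assignment cost. Running the greedy algorithm on capped costs and then repairing the worst clients is Young's scheme [25]. The treatment of constantly many submodular objectives by guessing their large contributions goes back to Chekuri et al. [6]. The new step is the simultaneous control of all multipliers.

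**Organization of the paper.** Section 2 collects the tools on matroids and covering. Section 3 states the problem and introduces the Lagrangian functions. The biobjective case is solved in Section 4 and the multiobjective case in Section 5. Section 6 contains the lower bound and the results on $k$-median, and Section 7 concludes.

## 2. Matroid and Covering Preliminaries

We write $S+e$ and $S-e$ for adding and removing an element, $\chi_e$ for a unit vector, and $t^+=\max\{t,0\}$.

### 2.1. Matroids

Let $\mathcal M$ be a matroid of rank $r\ge1$ on a set $E$ of $n$ elements, given by an independence oracle. Let $\mathcal X$ be its set of bases and $P$ its base polytope. We use three standard facts [21].

- Every edge of $P$ has a direction $\chi_e-\chi_f$.
- An optimal vertex of a linear program over $P$ with additional explicit inequalities can be found in polynomial time.
- The intersection of two matroid base polytopes is integral.

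A function $c:\mathcal X\to\mathbb R$ is *valuated* if for all $B,B'\in\mathcal X$ and $e\in B\setminus B'$ there is $f\in B'\setminus B$ such that $B-e+f$ and $B'+e-f$ are bases and

$$c(B-e+f)+c(B'+e-f)\le c(B)+c(B'). \tag{V}$$

Linear functions are valuated [4]. Property (V) is preserved by non-negative scaling, by adding affine functions, and by deleting elements without lowering the rank. A valuated function can be minimized with polynomially many evaluations [8].

The next lemma is well known in discrete convex analysis [18]. We include its short proof.

**Lemma 2.1.** *Let $v$ be valuated and let $\psi(p)=\min_{B\in\mathcal X}(v(B)+p(B))$ for $p\in\mathbb R^E$. If $u,u'\ge0$ have disjoint supports, then*

$$\psi(p+u)+\psi(p+u')\le\psi(p)+\psi(p+u+u').$$

*Proof.* By telescoping, it suffices to treat $u=s\chi_e$ and $u'=t\chi_f$ with $e\ne f$. Let $B$ attain $\psi(p)$ and let $B'$ attain $\psi(p+u+u')$. We bound the two terms on the left by evaluating them at a pair of bases.

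If $e\notin B\setminus B'$, use $(B,B')$. If $f\notin B\setminus B'$, use $(B',B)$. Otherwise apply (V) to $e$, obtaining $h\in B'\setminus B$, and use $(B-e+h,\,B'+e-h)$. The first of these bases avoids $e$ and the second avoids $f$. In each case the sum of the two values is at most the right-hand side. ∎

### 2.2. Greedy Covering

Let $\mathcal L$ be a finite set of labels with positive integer weights $w$. A function $f:2^{\mathcal L}\to\mathbb R$ has *diminishing decrements* if

$$f(S)-f(S+l)\ \ge\ f(S')-f(S'+l)\ \ge\ 0\qquad\text{for all } S\subseteq S' \text{ and } l\in\mathcal L .$$

This property is preserved by sums. It also passes from $f$ to $f^+$, since the decrement of $f^+$ equals $\min\{f^+(S),\,f(S)-f(S+l)\}$.

A non-negative function with diminishing decrements that vanishes at $L^*$ is a *deficiency function for $L^*$*. It satisfies

$$\sum_{l\in L^*}\bigl(f(S)-f(S+l)\bigr)\ \ge\ f(S)-f(S\cup L^*)=f(S). \tag{1}$$

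The *greedy method* for a function $\Phi$ repeatedly adds to the current set $S$ a label that maximizes $(\Phi(S)-\Phi(S+l))/w(l)$. Its analysis is standard, cf. [23].

**Lemma 2.2.** *Suppose that $w(L^*)\le W$ and that every label has weight at most $W$. Let $\Phi\ge0$ and $\beta,\tau>0$. Assume that*

$$\sum_{l\in L^*}\bigl(\Phi(S)-\Phi(S+l)\bigr)\ge\beta\,\Phi(S)$$

*for all $S\supseteq S_0$ with $\Phi(S)>\tau$. Then the greedy method started at $S_0$ reaches $\Phi\le\tau$. For any $\Phi_0\ge\max\{\Phi(S_0),\tau\}$, the weight added until then is at most $(1+\beta^{-1}\ln(\Phi_0/\tau))W$.*

*Proof.* By averaging over $L^*$, the chosen label $l$ has decrement at least $\beta\Phi(S)w(l)/W>0$. It is therefore new, and it multiplies $\Phi$ by at most $e^{-\beta w(l)/W}$. Before the last step we have $\Phi>\tau$, so the weight added up to that point is at most $\beta^{-1}W\ln(\Phi_0/\tau)$. The last label weighs at most $W$. ∎

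## 3. Problem Formulation and Notation

Each element $e\in E$ carries a label $\ell(e)\in\mathcal L$. The *label weight* of a set $B\subseteq E$ is $\omega(B)=w(\ell(B))$, so a label is paid for once, however often it occurs. Let $\Delta$ be the largest rank of a class $\ell^{-1}(l)$. The biobjective problem is

$$\min_{B\in\mathcal X}\ \bigl(c(B),\ \omega(B)\bigr).$$

We look for *one-exact* approximations in the sense of [15]. These are sets of bases that contain, for every basis $B^*$, a basis $B$ with $c(B)\le c(B^*)$ and $\omega(B)\le\alpha\,\omega(B^*)$.

All costs are integers encoded in binary. A valuated cost is given by a value oracle and a binary encoded bound on its absolute values.

**Targets.** Our subroutines receive cost functions $c_1,\dots,c_q$, integer bounds $C_1,\dots,C_q$, and a rational number $W\ge1$. We consider two settings: either $q=1$ and $c_1$ is valuated, or $q$ is fixed and all $c_i$ are linear. Put

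$$g(B)=\bigl(c_1(B)-C_1,\dots,c_q(B)-C_q\bigr).$$

A *target* is a basis $B^*$ with $g(B^*)\le0$ and $\omega(B^*)\le W$.

The subroutines are analyzed under the assumption that a target $B^*$ exists, and we write $L^*=\ell(B^*)$. We delete all labels of weight greater than $W$ together with their elements. This preserves every target.

A run *fails* if a step cannot be carried out, if the time bound is exceeded, or if the output violates the stated guarantee. Failure thus proves that no target exists. Our final estimates have enough slack to replace logarithms by rational approximations in this test.

**Green and red elements.** For $L\subseteq\mathcal L$ define

$$b_L(e)=\begin{cases}0&\text{if }\ell(e)\in L\quad\text{(green)},\\ w(\ell(e))&\text{otherwise}\quad\text{(red)}.\end{cases}$$

Then $\omega(B)\le w(L)+b_L(B)$. For unit label weights, $b_L$ is a binary objective as in [12].

We also fix a rational number $D\ge1$ such that

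$$b_\emptyset(B)-b_L(B)\le D\max\{W,w(L)\}\qquad\text{for all }B\in\mathcal X,\ L\subseteq\mathcal L. \tag{2}$$

The choice $D=\Delta$ is always valid, because a basis contains at most $\Delta$ elements of each label. For unit weights and $W=k\le r$, the choice $D=r/k$ is valid, because the left-hand side is at most $r$.

**Lagrangian functions.** For $\lambda\in\mathbb R^q_{\ge0}$ let

$$\varphi(L,\lambda)=\min_{B\in\mathcal X}\bigl(b_L(B)+\lambda\cdot g(B)\bigr),\qquad \rho(L)=\sup_{\lambda\ge0}\varphi(L,\lambda).$$

In both settings the minimized function is valuated, so $\varphi$ can be evaluated in polynomial time. Let $Z\ge1$ be an integer of polynomial encoding length that bounds all $|g_i(B)|$ and $b_\emptyset(B)$. Put $\mu=(q+1)!\,Z^{q+1}$ and $\Lambda=[0,\mu]^q$.

**Lemma 3.1.** *Suppose that a target exists. Then the following hold for all $L$ and all $\lambda\ge0$.*

*(a) The function $\varphi(L,\cdot)$ is concave, and $\varphi(L,0)\ge0$.*

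*(b) The function $\varphi(\cdot,\lambda)$ has diminishing decrements, and $\varphi^+(\cdot,\lambda)$ is a deficiency function for $L^*$.*

*(c) We have $\varphi(\emptyset,\lambda)-D\max\{W,w(L)\}\le\varphi(L,\lambda)\le DW$.*

*(d) The supremum $\rho(L)$ is attained in $\Lambda$.*

*Proof.* Part (a) holds because $\varphi(L,\cdot)$ is a minimum of affine functions and $b_L\ge0$.

For (b), monotonicity is clear. Let $L\subseteq L'$ and $l\notin L'$. Apply Lemma 2.1 with $v=\lambda\cdot g$, $p=b_{L'+l}$, $u=b_{L'}-p$ and $u'=b_{L+l}-p$. Since $p+u+u'=b_L$, the decrements diminish. Moreover, $\varphi(L^*,\lambda)\le\lambda\cdot g(B^*)\le0$.

The first inequality in (c) follows from (2). For the second, (2) with $L=L^*$ gives $b_\emptyset(B^*)\le DW$, and $\varphi(L,\lambda)\le b_\emptyset(B^*)$.

For (d), note that $\rho(L)$ is the value of the linear program

$$\max\{z:\ z-\lambda\cdot g(B)\le b_L(B)\ \text{ for all }B\in\mathcal X,\ \lambda\ge0\}.$$

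It is bounded by (c), and its feasible region contains no line. Hence it has an optimal vertex. By Cramer's rule, the coordinates of this vertex are at most $\mu$. ∎

## 4. Approximating Biobjective Matroid Problems with a Label Objective

In this section $q=1$ and $c=c_1$ is valuated. We first turn a label set with small $\rho(L)$ into a basis. We then show how to find such a label set.

### 4.1. Repair by Swaps

**Lemma 4.1.** *Suppose that a target exists. For any $L$, one can find in polynomial time a basis $B$ with $g(B)\le0$ and $b_L(B)<\rho(L)+\max_l w(l)$.*

*Proof.* Let $\lambda^*$ be the smallest maximizer of $\varphi(L,\cdot)$. Call a basis *tight* if it attains $\varphi(L,\lambda^*)$. The right derivative at $\lambda^*$ is non-positive, so some tight basis $B^-$ has $g(B^-)\le0$. If $\lambda^*=0$, then $b_L(B^-)=\rho(L)$ and we are done.

Otherwise the left derivative is positive, so some tight basis $B^+$ has $g(B^+)>0$. When (V) is applied to two tight bases, both resulting bases are tight. We can therefore walk from $B^+$ to $B^-$ through tight bases by at most $r$ swaps. Let $B$ be the first basis on this walk with $g(B)\le0$, and let $B'$ be its predecessor. Then

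$$b_L(B')=\rho(L)-\lambda^*g(B')<\rho(L),$$

and one swap increases $b_L$ by at most $\max_l w(l)$.

It remains to compute $\lambda^*$ and $B^\pm$. The number $\lambda^*$ is zero or a breakpoint, and all breakpoints are fractions with denominator at most $2Z$. A minimizer $B$ at $\lambda$ shows that $\lambda\le\lambda^*$ if $g(B)>0$, and that $\lambda\ge\lambda^*$ otherwise. Bisection followed by rational rounding thus finds $\lambda^*$. Minimizers at $\lambda^*+1/(8Z^2)$ and $\lambda^*-1/(8Z^2)$ serve as $B^-$ and $B^+$. ∎

For unit weights, $\lceil\rho(L)\rceil$ is therefore the least number of red elements in a basis that meets the cost bound. This reflects the supportedness theorem of [12]. If the costs are also linear, one run of the swap algorithm of [12] yields the whole function $\varphi(L,\cdot)$ and the basis of Lemma 4.1.

### 4.2. The Multiplier Greedy Algorithm

Define

$$\alpha(D)=\ln D+\ln(1+\ln D)+6 .$$

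**Algorithm 1** (multiplier greedy)

1. Let $\bar\lambda$ be the first of the numbers $\mu,\mu/2,\mu/4,\dots$ with $\varphi(\emptyset,\bar\lambda)\ge0$.
2. Put $J=4+\lceil2\log_2D\rceil$ and $\lambda_j=2^{-j}\bar\lambda$ for $j=0,\dots,J-1$.
3. Starting from $L=\emptyset$, run the greedy method on $\Phi(L)=\sum_{j}\varphi^+(L,\lambda_j)$ until $\Phi(L)\le W/2$.
4. Return the basis given by Lemma 4.1.

**Lemma 4.2.** *If a target exists, Algorithm 1 runs in polynomial time and returns a basis $B$ with $c(B)\le C_1$ and $\omega(B)\le(\alpha(D)-\frac12)W$.*

*Proof.* We have $\varphi(\emptyset,\lambda)\ge1-\lambda Z$, so Step 1 stops after $O(\log(\mu Z))$ evaluations. The other steps are polynomial as well.

By Lemma 3.1, $\Phi$ is a deficiency function for $L^*$, and $\Phi(\emptyset)\le JDW$. Inequality (1) and Lemma 2.2 with $\beta=1$ give

$$w(L)\le\bigl(1+\ln(2JD)\bigr)W\le4DW. \tag{3}$$

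The second inequality uses $J\le5(1+\ln D)\le5D$.

We claim that $\rho:=\rho(L)\le\frac87W$. Assume $\rho>0$, and let $\lambda^*\in[0,\mu]$ attain it.

We first check that $\lambda^*\le2\bar\lambda$. This is clear if $\bar\lambda=\mu$. Otherwise $\varphi(\emptyset,2\bar\lambda)<0$. On the other hand, $\varphi(\emptyset,\cdot)$ is non-negative at $0$ and at $\lambda^*$, and hence on $[0,\lambda^*]$.

*Case 1: $\lambda^*\ge\lambda_{J-1}$.* Some $\lambda_j$ lies in $[\lambda^*/2,\lambda^*]$. Concavity and $\varphi(L,0)\ge0$ give $\varphi(L,\lambda_j)\ge\rho/2$. Since $\Phi(L)\le W/2$, we obtain $\rho\le W$.

*Case 2: $\lambda^*<\lambda_{J-1}$.* Write $\lambda_{J-1}=(1-\theta)\lambda^*+\theta\bar\lambda$. Then $0<\theta\le2^{1-J}\le1/(8D^2)$. Lemma 3.1(c) and (3) give $\varphi(L,\bar\lambda)\ge-4D^2W$. By concavity,

$$\tfrac12W\ \ge\ \varphi(L,\lambda_{J-1})\ \ge\ (1-\theta)\rho-4\theta D^2W\ \ge\ \tfrac78\rho-\tfrac12W .$$

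This proves the claim.

Lemma 4.1 now yields $c(B)\le C_1$ and

$$\omega(B)\le w(L)+b_L(B)\le\Bigl(\ln(2JD)+2+\tfrac87\Bigr)W.$$

Finally, $2J\le10(1+\ln D)$ and $\ln10+2+\frac87<5.45$. ∎

**Theorem 4.3.** *Consider a matroid with a linear or valuated integer cost $c$ and positive integer label weights. One can compute in deterministic polynomial time a set $\mathcal S$ of bases such that for every basis $B^*$ there is $B\in\mathcal S$ with*

$$c(B)\le c(B^*)\qquad\text{and}\qquad\omega(B)\le\alpha(\Delta)\,\omega(B^*).$$

*If all label weights are one, then in addition, for every integer $k$ with $\omega(B^*)\le k\le r$, some $B\in\mathcal S$ satisfies $c(B)\le c(B^*)$ and $\omega(B)\le\alpha(r/k)\,k$.*

*Proof.* Fix $W$ and $D$, and let $Z_0$ bound $|c|$. Algorithm 1 fails for $C_1=-Z_0-1$. If it also fails for $C_1=Z_0$, no basis has label weight at most $W$. Otherwise bisection finds an integer $C$ such that it succeeds for $C$ and fails for $C-1$. This does not require success to be monotone in $C$. Every basis with label weight at most $W$ then costs at least $C$. We add the basis returned for $C$ to $\mathcal S$.

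Let $\gamma=1/(4n+8)$, so that $\gamma\le1/(2\alpha(\Delta))$. Run this procedure with $D=\Delta$ for $W=1,(1+\gamma),(1+\gamma)^2,\dots$, up to the first value that is at least $w(\mathcal L)$. One of these values satisfies $\omega(B^*)\le W\le(1+\gamma)\omega(B^*)$. The first statement follows from $(\alpha(\Delta)-\frac12)(1+\gamma)\le\alpha(\Delta)$.

For unit weights, also run the procedure with $W=k$ and $D=r/k$ for $k=1,\dots,r$. ∎

## 5. Several Exact Objectives

Now let $q$ be fixed and let $c_1,\dots,c_q$ be linear, with coefficients of any sign. The argument of Section 4 controls $\varphi(L,\cdot)$ only along a ray. Summing over a grid with $D^{\Theta(q)}$ points would add $\Theta(q\ln D)$ to the factor in Lemma 2.2. We instead use a constant number of multipliers and choose them anew in every round.

### 5.1. Constantly Many Multipliers

The first lemma is a deterministic covering version of a result of Chekuri et al. [6]. Its weight bound does not depend on the number of functions.

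**Lemma 5.1.** *Fix integers $m\ge1$ and $A\ge3$. Let $f_1,\dots,f_m$ be deficiency functions for an unknown set $L^*$, with values in $[0,1]$ that can be computed in polynomial time. Suppose that $w(L^*)\le W$ and that every label weighs at most $W$. Then one can find in polynomial time a set $S$ with*

$$w(S)\le(\ln A+4)W\qquad\text{and}\qquad f_i(S)\le1/A\quad\text{for all }i.$$

*Proof.* Put

$$T=\ln A,\qquad p=\max\{1,\lceil\ln m\rceil\},\qquad \eta=\frac{A^{-p}}{mp(T+2)},\qquad \Phi=\sum_i f_i^{\,p}.$$

From every set $S_0$ of at most $m/\eta$ labels, run the greedy method until $\Phi\le A^{-p}$. Return the lightest result. It satisfies $f_i\le1/A$ for all $i$, so it suffices to exhibit one good starting set.

Build $S_0\subseteq L^*$ by adding labels of $L^*$ as long as one of them decreases some $f_i$ by more than $\eta$. Each addition lowers $\sum_if_i$ by more than $\eta$, so $|S_0|\le m/\eta$.

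Fix $S\supseteq S_0$ and an index $i$. Write $f=f_i(S)$ and $\delta_l=f-f_i(S+l)$. For $l\in L^*$ we have $0\le\delta_l\le\min\{\eta,f\}$, and therefore

$$f^p-(f-\delta_l)^p\ \ge\ p\,\delta_l(f-\delta_l)^{p-1}\ \ge\ p\,\delta_l\,(f^{p-1}-p\eta)^+ .$$

By (1), the sum of these terms over $l\in L^*$ is at least $pf(f^{p-1}-p\eta)^+\ge p(f^p-p\eta)$. If $\Phi(S)>A^{-p}$, summing over $i$ gives

$$\sum_{l\in L^*}\bigl(\Phi(S)-\Phi(S+l)\bigr)\ \ge\ p\bigl(\Phi(S)-mp\eta\bigr)\ \ge\ p\,\frac{T+1}{T+2}\,\Phi(S).$$

Apply Lemma 2.2 with $\beta=p(T+1)/(T+2)$, $\Phi_0=m$ and $\tau=A^{-p}$. Since $\ln(\Phi_0/\tau)\le p(T+1)$, the added weight is at most $(T+3)W$. Finally, $w(S_0)\le W$. ∎

The multipliers will form a weak net for convex sets, in the sense of [1]. For the volume measure, an elementary construction is enough.

**Lemma 5.2.** *Fix $q$ and $0<\delta<1$. Given the vertices of a full-dimensional rational polytope $K\subseteq\mathbb R^q$, one can compute in polynomial time a set $N\subseteq K$ that meets every convex set $Q\subseteq K$ with $\operatorname{vol}Q>\delta\operatorname{vol}K$. The size of $N$ is bounded in terms of $q$ and $\delta$ alone.*

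*Proof.* Choose a simplex of largest volume spanned by vertices of $K$. Use affine coordinates in which its vertices are $0,\chi_1,\dots,\chi_q$. Replacing $\chi_i$ by a vertex $x$ of $K$ multiplies the volume by $|x_i|$. Hence $K\subseteq[-1,1]^q$. Also $\operatorname{vol}K\ge1/q!$.

Fix a rational $h>0$ with $q2^{q-1}h\le\delta/q!$, and let $N=K\cap h\mathbb Z^q$.

Given $Q$, define convex sets $Q_0=Q$ and $Q_i=Q_{i-1}\cap(Q_{i-1}-h\chi_i)$. In step $i$, each line parallel to $\chi_i$ loses length at most $h$. The volume thus drops by at most $2^{q-1}h$. If $\operatorname{vol}Q>\delta\operatorname{vol}K$, then $Q_q$ contains a point $x$. All corners of the cube $x+[0,h]^q$ lie in $Q$, so the whole cube does. This cube contains a point of $h\mathbb Z^q$. ∎

### 5.2. The Moving Net Algorithm

Fix $\varepsilon>0$. Choose first an integer $A\ge3$ and then an integer $\Gamma$, both so large that with $\kappa=\ln A+4$ we have $\ln\Gamma>\kappa$ and

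$$\frac{\kappa/\ln(A/2)+\kappa/\ln\Gamma}{1-\kappa/\ln\Gamma}\ \le\ 1+\varepsilon. \tag{4}$$

This is possible because $\kappa/\ln(A/2)\to1$ as $A\to\infty$. Define

$$K(L)=\{\lambda\in\Lambda:\ \varphi(L,\lambda)\ge0\}.$$

This polytope is full-dimensional whenever $\rho(L)>0$. Neither $K(L)$ nor $\rho(L)$ can grow when labels are added.

**Algorithm 2** (moving net)

1. Set $L=\emptyset$.
2. While $\rho(L)>W$, perform the following *round*:
   - Compute the set $N$ of Lemma 5.2 for $K(L)$ and $\delta=(2\Gamma)^{-q}$.
   - Apply Lemma 5.1 to the functions $S\mapsto\varphi^+(L\cup S,\lambda)/\rho(L)$, for $\lambda\in N$.
   - Add the resulting set $S$ to $L$.
3. Return an optimal vertex $x$ of $\min\{b_L(x):x\in P,\ c_i(x)\le C_i\text{ for all }i\}$.

By Lemma 3.1(b), the functions in Step 2 satisfy the hypotheses of Lemma 5.1. Each round therefore adds weight at most $\kappa W$.

**Lemma 5.3.** *Suppose that a target exists.*

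*(a) If a round changes $L$ into $L'$, then*

$$\rho(L')\le\frac2A\,\rho(L)\qquad\text{or}\qquad\operatorname{vol}K(L')\le\Gamma^{-q}\operatorname{vol}K(L).$$

*(b) If $\rho(L)>W$ and $w(L)\le uW$ with $u\ge1$, then*

$$\operatorname{vol}K(L)\ge(1+Du)^{-q}\operatorname{vol}K(\emptyset).$$

*Proof.* (a) Suppose that $\rho(L')>2\rho(L)/A$, and let $\lambda^*\in\Lambda$ attain $\rho(L')$. Consider the convex set

$$Q=\tfrac12\lambda^*+\tfrac12K(L')\ \subseteq\ K(L')\ \subseteq\ K(L).$$

By concavity, $\varphi(L',\cdot)\ge\rho(L')/2>\rho(L)/A$ on $Q$. On $N$, however, the round has achieved $\varphi(L',\cdot)\le\rho(L)/A$. Thus $Q$ misses $N$, and

$$2^{-q}\operatorname{vol}K(L')=\operatorname{vol}Q\le(2\Gamma)^{-q}\operatorname{vol}K(L).$$

(b) Let $\lambda^*\in\Lambda$ attain $\rho(L)$, and put $\theta=1/(1+Du)$. By Lemma 3.1(c), $\varphi(L,\cdot)\ge-DuW$ on $K(\emptyset)$. On the set $(1-\theta)\lambda^*+\theta K(\emptyset)$, concavity therefore gives

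$$\varphi(L,\cdot)\ge(1-\theta)W-\theta DuW=0.$$

This set is contained in $K(L)$ and has volume $\theta^q\operatorname{vol}K(\emptyset)$. ∎

**Theorem 5.4.** *Fix $q$ and $\varepsilon>0$. Let $c_1,\dots,c_q$ be linear, let $D$ satisfy (2), and suppose that a target exists. Then Algorithm 2 finds in deterministic polynomial time a point $x\in P$ with at most $2q$ fractional coordinates such that $c_i(x)\le C_i$ for all $i$ and*

$$\omega(\operatorname{supp}x)\le\bigl((1+\varepsilon)\ln D+\kappa+2q+1\bigr)W .$$

*Here $\kappa$ depends only on $\varepsilon$.*

*Proof.* Suppose that $\rho(L)>W$ still holds after $j\ge1$ rounds. Let $j_1$ be the number of these rounds that satisfy the first alternative of Lemma 5.3(a), and let $j_2=j-j_1$.

Since $\rho(\emptyset)\le DW$, we have $(A/2)^{j_1}\le D$. Lemma 5.3(b) with $u=j\kappa$ gives $\Gamma^{j_2}\le1+Dj\kappa\le2Dj\kappa$. Using $\ln(2y)\le y$, we obtain

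$$j\ \le\ \frac{\ln D}{\ln(A/2)}+\frac{\ln D+j\kappa}{\ln\Gamma}.$$

By (4), this implies $j\kappa\le(1+\varepsilon)\ln D$. The loop therefore terminates. Including its last round,

$$w(L)\le\bigl((1+\varepsilon)\ln D+\kappa\bigr)W.$$

The linear program in Step 3 is feasible because a target exists. By duality, its value is $\rho(L)\le W$. The vertex $x$ lies in a face of $P$ of dimension at most $q$. The direction space of this face is spanned by at most $q$ vectors $\chi_e-\chi_f$. All but $2q$ coordinates are thus constant on the face, and hence integral.

The red elements with $x_e=1$ have label weight at most $b_L(x)\le W$. The fractional elements have label weight at most $2qW$. Adding $w(L)$ proves the stated bound.

For the running time, consider the element weights $b_L(e)+\sum_i\lambda_ic_i(e)$. Their order is constant on each cell of an arrangement of at most $n^2$ hyperplanes in $\mathbb R^q$. Computing one greedy basis per cell expresses $\varphi(L,\cdot)$ as a minimum of $O(n^{2q})$ explicit affine functions. Since $q$ is fixed, $\rho(L)$ and the vertices of $K(L)$ can be computed in polynomial time. Their encoding lengths are bounded independently of the round. ∎

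We now pass from $x$ to a basis. In addition to the labels, let $E$ be partitioned into *colors* $E_1,\dots,E_d$. Any $t$ binary objectives define such a partition with $d\le2^t$, by grouping elements with equal coefficient vectors. Bases with the same color counts agree in all $t$ objectives. The same applies to objectives whose coefficients take boundedly many distinct values.

**Theorem 5.5.** *Fix $d$, $s$ and $\varepsilon>0$. There is a constant $K_0=K_0(d,s,\varepsilon)$ with the following property. Given a matroid with $d$ colors, positive integer label weights, a linear integer cost $c$, and non-negative linear integer costs $a_1,\dots,a_s$, one can compute in deterministic polynomial time a set $\mathcal S$ of bases such that for every basis $B^*$ some $B\in\mathcal S$ satisfies*

$$\begin{aligned}
c(B)&\le c(B^*),\\
|B\cap E_i|&=|B^*\cap E_i| &&(i=1,\dots,d),\\
a_j(B)&\le(1+\varepsilon)\,a_j(B^*) &&(j=1,\dots,s),\\
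\omega(B)&\le\bigl((1+\varepsilon)\ln\Delta+K_0\bigr)\,\omega(B^*).
\end{aligned}$$

*Proof.* We guess heavy elements as in [13]. Let $q=d+s+2$ and $h=\lceil4q/\varepsilon\rceil$. If $r<h$, list all bases. Otherwise enumerate polynomially many candidates for the following data:

- the counts $k_i=|B^*\cap E_i|$, which sum to $r$;
- a power $W$ of $1+1/n$ with $\omega(B^*)\le W\le(1+1/n)\,\omega(B^*)$;
- integers $U_j$ with $a_j(B^*)\le U_j\le(1+\varepsilon/2)\,a_j(B^*)$, each of which is zero or a power of $1+\varepsilon/2$ rounded down;
- for each $j$, a set $H_j$ of $h$ elements of $B^*$ with the largest values of $a_j$.

Let $H=\bigcup_jH_j$ and $t_j=\min_{e\in H_j}a_j(e)$. Let $F$ consist of the elements $e\notin H$ with $a_j(e)>t_j$ for some $j$. For the correct guess, $B^*$ avoids $F$ and $t_j\le a_j(B^*)/h$.

For an integer $C$, apply Theorem 5.4 with $D=\Delta$ to the $q$ constraints

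$$c(x)\le C,\qquad x(E_i)\le k_i,\qquad a_j(x)\le U_j,\qquad x(F)-x(H)\le-|H|.$$

If the guess is correct and $C\ge c(B^*)$, then $B^*$ is a target. The returned point $x$ has $x(E_i)=k_i$, because $x(E)=r$. It equals one on $H$ and zero on $F$.

Consider the points $y\in P$ that satisfy $y(E_i)=k_i$ for all $i$ and agree with $x$ in its integral coordinates. They form a face of the intersection of $P$ with the base polytope of a partition matroid. This face is integral and contains $x$. It therefore contains a basis $B$ with $c(B)\le c(x)\le C$. We find $B$ by trying the at most $2^{2q}$ roundings of $x$.

The basis $B$ has the required color counts and lies in $\operatorname{supp}x$. It also satisfies $a_j(B)\le U_j+2qt_j$. For the correct guess, this is at most $(1+\varepsilon)a_j(B^*)$.

For each guess, bisect on $C$ as in Theorem 4.3 and add the resulting basis to $\mathcal S$. For the correct guess, every $C\ge c(B^*)$ succeeds, so the bisection ends at some $C\le c(B^*)$. Since $\ln\Delta\le n$, the factor $1+1/n$ in $W$ changes only the additive constant. ∎

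## 6. Tightness and Consequences for $k$-Median

### 6.1. Tightness

The usual reduction from set cover shows that the leading term in our bounds cannot be improved.

**Proposition 6.1.** *Unless P = NP, there is a constant $K_1$ such that, for all large $\Delta$, no polynomial-time algorithm attains the label factor $\ln\Delta-K_1\ln\ln\Delta$ on instances whose label classes have rank at most $\Delta$. This holds for graphic matroids with zero costs and unit label weights.*

*Proof.* Trevisan [22] proved this hardness bound for set cover with sets of size at most $\Delta$. Given such an instance, take a path with one link per element of the universe. Replace each link by parallel edges, one for each set containing that element, and label each edge by its set. A label set contains the labels of a spanning tree exactly when it is a cover. The rank of a label class is the size of the corresponding set. ∎

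Unless P = NP, the factor $1+\varepsilon$ for the objectives $a_j$ cannot be replaced by $1$ either. Deciding whether a spanning tree meets two general budgets contains the partition problem, already on a path with doubled edges.

### 6.2. Non-Metric $k$-Median

There are $r$ clients with unit demand and a set of facilities. Each allowed client–facility pair has an arbitrary integer cost. Facility $i$ has a positive integer weight and may serve at most $u_i$ clients, where $u_i$ is a positive integer. We assume that a feasible assignment exists. Let $\Delta$ be the largest number of clients that one facility can serve.

**Corollary 6.2.** *In deterministic polynomial time one can compute a set of feasible assignments that matches every feasible assignment at no greater cost and within a factor $\alpha(\Delta)$ in facility weight. For unit weights and every feasible $k\le r$, at most $\alpha(r/k)\,k$ facilities are used to reach a cost no greater than the optimum with $k$ facilities. No capacity is violated.*

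*Proof.* Give facility $i$ a total of $\min\{u_i,r\}$ slots, each labeled $i$. The sets of $r$ slots that can be matched to the clients are the bases of a transversal matroid. Let $c(B)$ be the least cost of a matching between $B$ and the clients.

To verify (V), take optimal matchings for $B$ and $B'$, and let $e\in B\setminus B'$. In their symmetric difference, $e$ is the end of an alternating path. Both matchings cover all clients, so the other end is a slot $f\in B'\setminus B$. Switching along the path gives matchings for $B-e+f$ and $B'+e-f$ with the same total cost. Thus $c$ is valuated, and Theorem 4.3 applies. ∎

Without capacities and weights, the clients can be treated separately. Three deficiency functions then replace the $J$ functions of Algorithm 1, and the iterated logarithm disappears.

**Theorem 6.3.** *For a feasible instance of uncapacitated non-metric $k$-median with $1\le k\le r$, one can find in deterministic polynomial time a set of at most $k(\ln(3r/k)+3)$ facilities whose assignment cost is at most the optimum with $k$ facilities.*

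*Proof.* Subtract from the costs of each client their minimum. All costs are then non-negative, and each client has a facility of cost zero. Let $d_j(L)$ be the least cost of client $j$ in $L$, with $d_j(L)=\infty$ if no facility of $L$ is allowed for $j$.

By bisection, it suffices to reach cost at most $C$ whenever some $L^*$ with $|L^*|\le k$ does. Guess the $k$-th largest value $\sigma$ among the numbers $d_j(L^*)$. For $\sigma>0$, define

$$\begin{aligned}
f_1(L)&=\bigl(|\{j:d_j(L)>\sigma\}|-k\bigr)^+,\\
f_2(L)&=\frac1\sigma\Bigl(\sum_j\min\{d_j(L),\sigma\}-C\Bigr)^+,\\
f_3(L)&=\frac2\sigma\Bigl(\sum_j\min\{d_j(L),\sigma/2\}-C+\frac{k\sigma}2\Bigr)^+ .
\end{aligned}$$

Every bounded non-decreasing function of $d_j(L)$ has diminishing decrements, so $f_1,f_2,f_3$ have them too. All three vanish at $L^*$. For $f_3$, this holds because capping saves at least $\sigma/2$ on each of $k$ clients. Each function is at most $r$, since $C\ge k\sigma$.

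Apply Lemma 2.2 to $f_1+f_2+f_3$ with $\beta=1$ and $W=\tau=k$. We obtain a set $L$ of at most $k(1+\ln(3r/k))$ facilities on which each $f_i$ is at most $k$. Hence at most $2k$ clients have $d_j(L)>\sigma$, and

$$\sum_j\min\{d_j(L),\sigma\}\le C+k\sigma,\qquad \sum_j\min\{d_j(L),\sigma/2\}\le C. \tag{5}$$

Open a zero-cost facility for each of the $\min\{r,2k\}$ clients with the largest values $d_j(L)$. Every remaining client has $d_j(L)\le\sigma$.

If all remaining clients have $d_j(L)\le\sigma/2$, the second inequality in (5) bounds the final cost by $C$. Otherwise there are $2k$ repaired clients, and each contributes at least $\sigma/2$ to the first sum in (5). Removing these contributions again leaves at most $C$.

If $\sigma=0$, use $f_1$ alone. The same repair then gives cost zero. ∎

## 7. Conclusions

Unless P = NP, the best label factor for the minimum cost / minimum label problem on matroids, with no loss in cost, is $\ln\Delta\pm O(\ln\ln\Delta)$. To this precision it coincides with the threshold for set cover. Adding a fixed number of exactly matched binary objectives changes the leading term by at most a factor $1+\varepsilon$. The link between the two kinds of objectives is the red–green problem of [12], whose Lagrangian functions measure how far a label set is from meeting the constraints.

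Two questions remain open. Theorem 6.3 removes the $\ln\ln$ term for uncapacitated, unweighted $k$-median, and we do not know whether this is possible on all matroids. In Section 5, the degree of the polynomial running time grows rapidly with $q$ and $1/\varepsilon$. It would be interesting to obtain Theorem 5.4 in time $f(q,\varepsilon)$ times a fixed polynomial.

## References

[1] N. Alon, I. Bárány, Z. Füredi, D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.* 1, 1992.

[2] O. Bachtler, F. Fritz, S. Ruzika. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615, 2026.

[3] C. Brezovec, G. Cornuéjols, F. Glover. A matroid algorithm and its application to the efficient solution of two optimization problems on graphs. *Math. Program.* 42, 1988.

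[4] R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1, 1969.

[5] R.-S. Chang, S.-J. Leu. The minimum labeling spanning trees. *Inform. Process. Lett.* 63, 1997.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[7] J. C. N. Clímaco, M. E. Captivo, M. M. B. Pascoal. On the bicriterion – minimal cost/minimal label – spanning tree problem. *European J. Oper. Res.* 204, 2010.

[8] A. W. M. Dress, W. Wenzel. Valuated matroids: a new look at the greedy algorithm. *Appl. Math. Lett.* 3, 1990.

[9] I. Doron-Arad, H. Shachnai, G. Shmerler. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708, 2026.

[10] E. H. Fukuda, S. Iwata, I. Nakagawa. Biobjective optimization with M-convex functions. arXiv:2507.23423, 2025.

[11] H. N. Gabow, R. E. Tarjan. Efficient algorithms for a family of matroid intersection problems. *J. Algorithms* 5, 1984.

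[12] J. Gorski, K. Klamroth, J. Sudhoff. Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709, 2021.

[13] F. Grandoni, R. Ravi, M. Singh, R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.* 146, 2014.

[14] R. Hassin, J. Monnot, D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.* 14, 2007.

[15] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten. One-exact approximate Pareto sets. *J. Global Optim.* 80, 2021.

[16] S. O. Krumke, H.-C. Wirth. On the minimum label spanning tree problem. *Inform. Process. Lett.* 66, 1998.

[17] J.-H. Lin, J. S. Vitter. ε-approximations with minimum packing constraint violation. *STOC*, 1992.

[18] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[19] Z. Naji-Azimi, M. Salari, B. Golden, S. Raghavan, P. Toth. Variable neighborhood search for the cost constrained minimum label spanning tree and label constrained minimum spanning tree problems. *Comput. Oper. Res.* 37, 2010.

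[20] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[22] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[23] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.

[24] N. E. Young. K-medians, facility location, and the Chernoff–Wald bound. *SODA*, 2000.

[25] N. E. Young. An improved approximation algorithm for k-median. arXiv preprint, 2025.
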